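# A Short Analysis of Cooperative Action Elimination in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit cooperative regret minimization in stochastic Markov decision processes (MDPs) with non-fresh randomness, where $m$ agents face the same realized costs and transitions. Lancewicki, Rosenberg and Mansour (2022) bounded the individual regret of their algorithm `coop-ULCAE` by $\widetilde O\big(\sqrt{H^5SK}+\sqrt{H^7SAK/\sqrt m}\big)$. We give a short, self-contained proof of this theorem. It rests on one decomposition, which charges each departure from the optimistic policy a single confidence width. It needs neither the law of total variance nor separate recursions for the exploration policies, and it improves the two terms by factors of $\sqrt H$ and $H$. The same lemmas show that a different exploration rule attains the optimal dependence on $m$, which those authors left open.

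## 1. Introduction

**Table 1.** Individual regret under non-fresh randomness with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Logarithmic factors and lower order terms are omitted.

| Algorithm | Regret | Reference |
|---|---|---|
| `coop-ULCAE` | $\sqrt{H^5SK}+\sqrt{H^7SAK/\sqrt m}$ | LRM, Theorem 5.1 |
| `coop-ULCAE` | $\sqrt{H^4SK}+\sqrt{H^5SAK/\sqrt m}$ | Theorem 3.1 |
| Per-step exploration | $\sqrt{H^4SK}+\sqrt{H^5SAK/m}$ | Theorem 4.1 |
| Lower bound | $\sqrt{H^2SK}+\sqrt{H^3SAK/m}$ | LRM, Theorem 4.1 |

When the environment's randomness is shared, agents that play one deterministic policy all see one trajectory. A team can learn faster than a single agent only if its members separate. Lancewicki, Rosenberg and Mansour (2022), henceforth LRM, introduced this model and studied it in several settings. Their central result is Theorem 5.1, stated in full as their Theorem C.1. It shows that it suffices for agents to leave the optimistic policy occasionally, for one step, using an action that has not been eliminated.

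The original proof takes eighteen lemmas. It writes the regret of an episode as a sum of $H$ sub-optimality gaps, bounds each gap by confidence widths, and unrolls each width along the policy that was played. This requires four recursions (Lemmas C.16–C.19) and loses a factor of $H$. Five summation lemmas follow (C.6–C.10), and these use the law of total variance to reach the stated bound. Optimism and the bonus estimates are imported from other papers.

Our proof telescopes the value of the played policy against the optimistic value function instead. The regret is then the sum of the confidence radii along the agent's path, plus the average width on that path, plus *one width for each deviation*. Widths are unrolled only along the optimistic policy, so one recursion suffices. No factor of $H$ is lost, so the variance in the bonus can simply be bounded by $H^2/4$. The whole proof has five short lemmas, including optimism, and cites only standard concentration inequalities.

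### 1.1 Related Work

**Cooperative learning.** The algorithm is due to LRM. So are two ideas that we keep: treating optimistic and exploring episodes separately, and bounding the sample counts from below both through the team and through a single agent. We know of no other proof of their theorem. Later work on cooperation includes stochastic bandits (Barnea et al., 2024) and reward-free exploration (Barnea et al., 2026).

**Action elimination in RL.** The closest technique is that of Lykouris et al. (2021). In their study of corrupted MDPs, they compare policies that play plausible actions with the optimistic policy, using Bellman errors and ratios of visitation probabilities. They control these ratios with switching probabilities of order $1/H$. Lemma A.4 is in the same spirit, and Section 4 uses the same device.

**Single-agent RL.** Telescoping against an optimistic value function is standard, as is a recursion with growth factor $1+1/H$ (Azar et al., 2017). Our proof of optimism is the usual one for paired upper and lower values (Dann et al., 2019; Zanette & Brunskill, 2019; Efroni et al., 2021).

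## 2. Preliminaries

The MDP has state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A$, horizon $H$ and initial state $s_{\rm init}$. The transitions $p_h(\cdot\mid s,a)$ are unknown. Costs lie in $[0,1]$ and have unknown means $c_h(s,a)$. The expected cost of a policy $\pi$ from step $h$ on is $V^\pi_h$. We fix a deterministic optimal policy $\pi^\star$, with value functions $V^\star_h$ and $Q^\star_h$.

**Multi-agent interaction.** Before each of the $K$ episodes, one cost and one next state are drawn for each triple $(h,s,a)$, independently across triples and episodes. Agent $v\in[m]$ then runs a policy $\pi^{k,v}$ with its own coins. Every agent that plays $a$ in $s$ at step $h$ receives the outcome drawn for that triple. Observations are pooled after the episode. We write $n^k_h(s,a)$ for the number of episodes before $k$ in which some agent visited $(h,s,a)$.

**Regret.** With $V^\pi=V^\pi_1(s_{\rm init})$ and $V^\star=V^{\pi^\star}$, the individual regret is
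$$R_K=\max_{v\in[m]}\sum_{k=1}^K\big(V^{\pi^{k,v}}-V^\star\big).$$

**Occupancy measures.** The probabilities that $\pi$ visits $s$ and $(s,a)$ at step $h$ are $q^\pi_h(s)$ and $q^\pi_h(s,a)$. The probability that some agent visits $(h,s,a)$ in episode $k$, given the earlier episodes, is $W^k_h(s,a)$.

**Additional notations.** Fix $\delta\in(0,1)$ and let $\tau=3\log(6SAHKm/\delta)>5$. The expectation $\mathbb E^\pi$ is over one trajectory of $\pi$ in the true MDP, with all estimates held fixed. When $(k,h,s,a)$ is clear, we write $n=n^k_h(s,a)$, $c=c_h(s,a)$ and $pf=\sum_{s'}p_h(s'\mid s,a)f(s')$. The empirical versions $\hat c$ and $\hat p$ use the $n$ samples of the triple, and are zero if $n=0$. We write $x\vee y=\max\{x,y\}$, and $\lesssim$ hides only absolute constants.

## 3. Non-fresh Randomness - One Deviation per Episode

**Algorithm 1** (`coop-ULCAE`, LRM). Set $\mathcal A^0_h(s)=\mathcal A$. In episode $k=1,\dots,K$:

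1. **Plan.** Set $\underline V^k_{H+1}=\overline V^k_{H+1}=0$, and call $G^k_h=\overline V^k_h-\underline V^k_h$ the *width*. For $h=H,\dots,1$ and all $s,a$, compute
$$b=\sqrt{\frac{2\tau}{n\vee1}}+\sqrt{\frac{2\tau\,\mathrm{Var}_{\hat p}(\underline V^k_{h+1})}{n\vee1}}+\frac{44H^2S\tau}{n\vee1}+\frac{\hat pG^k_{h+1}}{16H},$$
$$\underline Q^k_h(s,a)=\hat c-b+\hat p\underline V^k_{h+1},\qquad \overline Q^k_h(s,a)=\hat c+b+\hat p\overline V^k_{h+1}.$$
Let the optimistic action $\underline\pi^k_h(s)$ minimize $\underline Q^k_h(s,\cdot)$ over $\mathcal A^{k-1}_h(s)$, and set
$$\underline V^k_h(s)=\underline Q^k_h(s,\underline\pi^k_h(s))\vee0,\qquad \overline V^k_h(s)=\min\{\overline Q^k_h(s,\underline\pi^k_h(s)),H\}.$$
2. **Eliminate.** The active set $\mathcal A^k_h(s)$ keeps those $a\in\mathcal A^{k-1}_h(s)$ with $\underline Q^k_h(s,a)\le\overline Q^k_h(s,a')$ for all $a'\in\mathcal A^{k-1}_h(s)$.
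3. **Play.** Each agent independently plays $\underline\pi^k$ with probability $1-\epsilon$. Otherwise it *explores*: it draws $h'\in[H]$ uniformly and plays $\pi^{k,h'}$, which is uniform over $\mathcal A^k_{h'}(s)$ at step $h'$ and equals $\underline\pi^k$ at all other steps.

Backward induction gives $\underline Q^k\le\overline Q^k$, so the optimistic action survives step 2.

One point of reading should be made explicit. The pseudocode of LRM prints the minimum in step 1 over all of $\mathcal A$. Their proof, however, requires the minimizer to be active, both where Lemma C.13 invokes Lemma C.15 and where Lemmas C.6 and C.7 invoke the event $E^{n1}$. We have written this requirement into step 1. The two rules agree as long as the printed minimizer is active. Neither their argument nor ours covers runs that replay an eliminated action.

**Theorem 3.1.** *Let $\epsilon=\min\{HA/m,\,1/\sqrt m\}$. With probability at least $1-\delta$, `coop-ULCAE` ensures*
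$$R_K\lesssim\tau\sqrt{H^4SK}+\tau\sqrt{\frac{H^5SAK}{\sqrt m}}+\tau^2H^3S^2A+\frac{\tau^2H^4S^2A}{\sqrt m}.$$

For the same bonus and the same $\epsilon$, the full bound of LRM is
$$\tau\sqrt{H^5SK}+\tau\sqrt{\frac{H^7SAK}{\sqrt m}}+\tau\sqrt{\frac{H^8SAK}{m}}+\tau^2H^5S^2A+\frac{\tau^2H^6S^2A^2}{\sqrt m}.$$
Theorem 3.1 implies it term by term, including the lower order terms.

*Proof sketch.* The optimistic $Q$-value of an active action exceeds the smallest one by at most the width, so a deviation costs one width. A width is at most $e$ times the expected sum of the confidence radii that $\underline\pi^k$ meets from that state on. An exploring agent follows $\underline\pi^k$ both before and after its deviation. Its regret is therefore at most a constant times the radii along its own policy and along $\underline\pi^k$. The first kind is paid in only about $\epsilon K$ episodes. The second kind shrinks quickly, because the team samples all active actions on the optimistic path. Appendix A gives the full proof.

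## 4. Non-fresh Randomness - Exploring at Every Step

Since a deviation costs only one width, an agent can afford a constant expected number of deviations in *every* episode. This suggests replacing step 3 by the following rule.

3′. **Play.** At each step $h$, each agent independently plays a uniform action from $\mathcal A^k_h(s)$ with probability $1/(2H)$, and plays $\underline\pi^k_h(s)$ otherwise. Here $s$ is its current state.

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 1 with step 3′ ensures*
$$R_K\lesssim\tau\sqrt{H^4SK}+\tau\sqrt{\frac{H^5SAK}{m}}+\tau^2H^3S^2\Big(1+\frac{HA}{m}\Big).$$

For every $m$, the leading terms match the lower bound of LRM up to a factor of $H\tau$. The proof is in Appendix B and is not needed for Theorem 3.1.

## 5. Conclusions and Future Work

The analysis of cooperative action elimination reduces to one recursion, one telescoping sum and one counting argument. These also give the optimal dependence on the number of agents. A factor of $H$ still separates the upper and lower bounds. Our argument relies on elimination, so it does not address adversarial costs.

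## A. The analysis of `coop-ULCAE`

**Additional notations.** Define the confidence radius $\beta$ and its expected sum $B$ along a policy by
$$u^k_h(s,a)=\frac{\tau}{n^k_h(s,a)\vee\tau},\qquad \beta^k_h=5H\sqrt{u^k_h}+91H^2Su^k_h,\qquad B^k(\pi)=\mathbb E^\pi\sum_{h=1}^H\beta^k_h(s_h,a_h).$$
A policy is *active* in episode $k$ if it uses only actions from the sets $\mathcal A^k_h(s)$. Let $\mathcal K^v$ be the set of episodes in which agent $v$ explores. Within a fixed episode we drop the index $k$.

### A.1 The good event and optimism

We use Hoeffding's inequality and three other standard bounds.

- **(F1)** (Audibert et al., 2009, Theorem 1.) Take $n$ i.i.d. variables in $[0,H]$, and let $\hat\sigma^2$ be the variance of their empirical distribution. With probability at least $1-3e^{-\tau}$, their average is within $\sqrt{2\tau\hat\sigma^2/n}+3H\tau/n$ of their mean.
- **(F2)** If $Z$ is binomial with mean $\mu$ and $0<\lambda\le1$, then $Z\le(1+\lambda)\mu+\tau/\lambda$ with probability at least $1-e^{-\tau}$. This follows from $\mathbb Ee^{\lambda Z}\le e^{(\lambda+\lambda^2)\mu}$ and Markov's inequality.
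- **(F3)** (Dann et al., 2017, Lemma F.4.) Let $X_j\in\{0,1\}$ be adapted to a filtration $(\mathcal F_j)$, and let $w_j=\mathbb E[X_j\mid\mathcal F_{j-1}]$. With probability at least $1-e^{-\tau}$, we have $\sum_{j<k}w_j\le2\sum_{j<k}X_j+2\tau$ for all $k$. This is Ville's inequality for the supermartingale $\exp\sum_j(w_j/2-X_j)$.

The *good event* is that the following hold for all $k,h,s,a,s',v$, where (1) and (2) are required only when $n\ge1$:
$$|\hat c-c|\le\sqrt{\frac{2\tau}{n}},\qquad|(\hat p-p)V^\star_{h+1}|\le\sqrt{\frac{2\tau\,\mathrm{Var}_{\hat p}(V^\star_{h+1})}{n}}+\frac{3H\tau}{n},\tag{1}$$
$$\hat p(s')\le\Big(1+\frac1{2H}\Big)p(s')+\frac{2H\tau}{n},\tag{2}$$
$$\sum_{j<k}W^j_h(s,a)\le2n+2\tau,\qquad\sum_{j<k}q^{\pi^{j,v}}_h(s,a)\le2n+2\tau,\tag{3}$$
$$|\mathcal K^v|\le2\epsilon K+\tau.\tag{4}$$

**Lemma A.1 (The Good Event).** *The good event has probability at least $1-\delta$.*

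*Proof.* Whether a triple is visited in an episode does not depend on the outcome drawn for it in that episode. Its successive samples can therefore be read off an i.i.d. sequence. For each triple and each sample size $n\le K$, Hoeffding's inequality and (F1) give (1), and (F2) with $\lambda=1/(2H)$ gives (2).

For the first part of (3), apply (F3) to the visits of the team. For the second, apply it to the visits of agent $v$, with the choice of $\pi^{j,v}$ included in $\mathcal F_{j-1}$. The agent has at most $n$ visits before episode $k$. Finally, (4) is (F2) with $\lambda=1$. The total failure probability is at most
$$\big(HSAK(5+S)+HSA(m+1)+m\big)e^{-\tau}\le\delta.\qquad\square$$

From now on we assume the good event.

**Lemma A.2 (Optimism).** *For all $k,h,s$ we have $\underline Q^k_h\le Q^\star_h\le\overline Q^k_h$, $\ 0\le\underline V^k_h\le V^\star_h\le\overline V^k_h\le H$ and $\pi^\star_h(s)\in\mathcal A^k_h(s)$.*

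*Proof.* We use induction on $k$ and, within an episode, backward induction on $h$. By the hypothesis, $0\le V^\star_{h+1}-\underline V_{h+1}\le G_{h+1}\le H$. For $n\ge1$, the triangle inequality for standard deviations and the AM–GM inequality give
$$\sqrt{\mathrm{Var}_{\hat p}(V^\star_{h+1})}\le\sqrt{\mathrm{Var}_{\hat p}(\underline V_{h+1})}+\sqrt{H\hat pG_{h+1}},\qquad\sqrt{\frac{2\tau H\hat pG_{h+1}}{n}}\le\frac{\hat pG_{h+1}}{16H}+\frac{8H^2\tau}{n}.$$
Together with (1), these yield
$$|\hat c+\hat pV^\star_{h+1}-Q^\star_h(s,a)|\le b.\tag{5}$$
This also holds for $n=0$, since then $b\ge H$.

Now (5) and the hypothesis give $\underline Q_h\le Q^\star_h\le\overline Q_h$, and hence $\overline V_h\ge V^\star_h$. Moreover, $\underline Q_h(s,\pi^\star_h(s))\le V^\star_h(s)\le\overline Q_h(s,a')$ for every $a'$. Since $\pi^\star_h(s)\in\mathcal A^{k-1}_h(s)$, it follows that $\underline V_h(s)\le V^\star_h(s)$ and that $\pi^\star_h(s)$ is not eliminated. $\square$

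### A.2 Proof of Theorem 3.1

We use Lemmas A.4 and A.5, which are proved below.

**Regret of one episode.** Lemma A.4(i) gives $\mathbb E^{\underline\pi}G_h(s_h)\le eB(\underline\pi)$ for every $h$. So Lemma A.4(ii) gives $V^{\underline\pi}-V^\star\le(1+e)B(\underline\pi)$.

Now let $\pi=\pi^{k,h'}$.

- For $h\le h'$, the state $s_h$ has the same law under $\pi$ and $\underline\pi$. Hence $\mathbb E^\pi G_h(s_h)\le eB(\underline\pi)$.
- For $h>h'$, the policy $\pi$ agrees with $\underline\pi$ from step $h$ on. Hence Lemma A.4(i) gives $\mathbb E^\pi G_h(s_h)\le eB(\pi)$.

The indicator in Lemma A.4(ii) vanishes unless $h=h'$, so $V^\pi-V^\star\le(1+e)B(\pi)+2eB(\underline\pi)$. Summing over the episodes,
$$R_K\le6\sum_{k=1}^KB^k(\underline\pi^k)+4\max_v\sum_{k\in\mathcal K^v}B^k(\pi^{k,v}).\tag{6}$$

**Coverage.** Fix $a\in\mathcal A^k_h(s)$. The outcomes drawn for episode $k$ determine the path of $\underline\pi^k$, which is at $s$ at step $h$ with probability $q^{\underline\pi^k}_h(s)$. Condition on such outcomes. Each agent, independently and with probability at least $\alpha=\epsilon/(HA)$, chooses to explore at step $h$, follows this path to $s$, and picks $a$. Thus $W^k_h(s,a)\ge\rho\,q^{\underline\pi^k}_h(s)$, where
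$$\rho=1-(1-\alpha)^m\qquad\text{satisfies}\qquad\frac1\rho\le1+\frac1{m\alpha}.\tag{7}$$
The inequality holds because $(1-\alpha)^m\le e^{-m\alpha}\le1/(1+m\alpha)$.

**Summation.** Apply Lemma A.5(i) to the first sum in (6), and apply Lemma A.5(ii) and (4) to the second:
$$R_K\lesssim\tau H^2\sqrt{SK/\rho}+\tau H^2\sqrt{SA(\epsilon K+\tau)}+\tau^2H^3S^2(A+1/\rho).$$
The choice of $\epsilon$ gives $\epsilon\le1/\sqrt m$ and $1/\rho\le2+HA/\sqrt m$. Substituting these proves the theorem. $\square$

### A.3 Bounding the regret of an active policy

Write $L_h=\underline Q_h\vee0$.

**Lemma A.3 (One Step).** *In every episode and for all $h,s,a$,*
$$c+p\underline V_{h+1}-L_h(s,a)\le\beta_h(s,a)+\tfrac1H\,pG_{h+1},\tag{8}$$
$$\min\{\overline Q_h(s,a),H\}-L_h(s,a)\le\beta_h(s,a)+\big(1+\tfrac1H\big)pG_{h+1}.\tag{9}$$

*Proof.* Both left sides are at most $H$, which settles the case $n<\tau$. So let $n\ge\tau$, in which case $u=\tau/n$. By (5) and the definitions,
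$$c+p\underline V_{h+1}-\underline Q_h(s,a)\le2b+(\hat p-p)(V^\star_{h+1}-\underline V_{h+1}),$$
$$\overline Q_h(s,a)-\underline Q_h(s,a)-pG_{h+1}=2b+(\hat p-p)G_{h+1}.$$
Both right sides have the form $2b+(\hat p-p)f$ with $0\le f\le G_{h+1}\le H$. For any such $f$, (2) gives
$$(\hat p-p)f\le2H^2Su+\tfrac1{2H}\,pG_{h+1}.$$
In particular, $\hat pG_{h+1}\le2H^2Su+\frac32pG_{h+1}$. Inserting this and $\mathrm{Var}_{\hat p}(\underline V_{h+1})\le H^2/4$ into the bonus gives
$$2b\le5H\sqrt u+89H^2Su+\tfrac1{2H}\,pG_{h+1}.$$
Adding the last two displays proves both claims. $\square$

**Lemma A.4 (One Width per Deviation).** *The following hold in every episode.*

*(i) For all $h$ and $s$,*
$$G_h(s)\le e\,\mathbb E^{\underline\pi}\Big[\sum_{t=h}^H\beta_t(s_t,a_t)\,\Big|\,s_h=s\Big].$$

*(ii) For every active policy $\pi$,*
$$V^\pi-V^\star\le B(\pi)+\sum_{h=1}^H\mathbb E^\pi\Big[\Big(\frac1H+\mathbb I\{a_h\ne\underline\pi_h(s_h)\}\Big)G_h(s_h)\Big].$$

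*Proof.* (i) At $a=\underline\pi_h(s)$, the left side of (9) is $G_h(s)$. Iterate, using $G_{H+1}=0$ and $(1+1/H)^H\le e$.

(ii) By optimism and telescoping, with $c$ and $p$ taken at $(h,s_h,a_h)$,
$$V^\pi-V^\star\le V^\pi-\underline V_1(s_{\rm init})=\sum_{h=1}^H\mathbb E^\pi\big[c+p\underline V_{h+1}-L_h(s_h,a_h)\big]+\sum_{h=1}^H\mathbb E^\pi\big[L_h(s_h,a_h)-\underline V_h(s_h)\big].$$
By (8), the first sum is at most $B(\pi)+\frac1H\sum_h\mathbb E^\pi G_h(s_h)$.

In the second sum, $L_h(s,a)-\underline V_h(s)$ is zero if $a=\underline\pi_h(s)$. Any other active action has survived elimination, so $\underline Q_h(s,a)\le\overline Q_h(s,\underline\pi_h(s))$. Lemma A.2 also gives $\underline Q_h(s,a)\le H$ and $\overline V_h(s)\ge0$. Hence $L_h(s,a)\le\overline V_h(s)$, that is, $L_h(s,a)-\underline V_h(s)\le G_h(s)$. $\square$

### A.4 Bounds on the cumulative radii

**Lemma A.5.** *(i) Let $\pi^k$ be active in episode $k$ for each $k$, and let $\rho\in(0,1]$. Suppose that $W^k_h(s,a)\ge\rho\,q^{\pi^k}_h(s)$ for all $k,h,s$ and all $a\in\mathcal A^k_h(s)$. Then*
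$$\sum_{k=1}^KB^k(\pi^k)\lesssim\tau H^2\sqrt{SK/\rho}+\tau^2H^3S^2/\rho.$$

*(ii) For every agent $v$ and every $\mathcal K\subseteq[K]$,*
$$\sum_{k\in\mathcal K}B^k(\pi^{k,v})\lesssim\tau H^2\sqrt{SA|\mathcal K|}+\tau^2H^3S^2A.$$

*Proof.* For any policies $\pi^1,\dots,\pi^K$ and any $\mathcal K\subseteq[K]$, the Cauchy–Schwarz inequality gives
$$\sum_{k\in\mathcal K}B^k(\pi^k)\le5H\sqrt{H|\mathcal K|U}+91H^2SU,\qquad\text{where}\quad U=\sum_{k=1}^K\sum_{h,s,a}q^{\pi^k}_h(s,a)\,u^k_h(s,a).$$
It remains to bound $U$. Suppose that numbers $w_k\in[0,1]$ and $n_k\ge0$ satisfy $\sum_{j<k}w_j\le2n_k+2\tau$ for all $k$. Then $1+\sum_{j\le k}w_j\le5(n_k\vee\tau)$, so
$$\sum_{k=1}^K\frac{\tau w_k}{n_k\vee\tau}\le5\tau\sum_{k=1}^K\frac{w_k}{1+\sum_{j\le k}w_j}\le5\tau\log(1+K)\le2\tau^2.\tag{10}$$

For (i), fix $(h,s)$ and take $w_k=\rho\,q^{\pi^k}_h(s)$ and $n_k=\min_{a\in\mathcal A^k_h(s)}n^k_h(s,a)$. An active action was active in all earlier episodes, so the hypothesis of (10) follows from the first part of (3). Since $\pi^k$ is active, $\sum_aq^{\pi^k}_h(s,a)u^k_h(s,a)\le q^{\pi^k}_h(s)\,\tau/(n_k\vee\tau)$. Summing (10) over $(h,s)$ gives $U\le2HS\tau^2/\rho$.

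For (ii), fix $(h,s,a)$ and take $w_k=q^{\pi^{k,v}}_h(s,a)$ and $n_k=n^k_h(s,a)$. The hypothesis of (10) is the second part of (3). Summing over $(h,s,a)$ gives $U\le2HSA\tau^2$. $\square$

## B. Proof of Theorem 4.1

The proof of (1)–(3) does not depend on the exploration rule, and Lemmas A.2–A.5 use only these three parts of the good event. They therefore apply with step 3′, under which all agents play the same active policy $\pi=\pi^k$ in episode $k$.

**Regret of one episode.** From any $(h,s)$, each continuation of the trajectory has, under $\pi$, at least $(1-\frac1{2H})^H\ge\frac12$ times its probability under $\underline\pi$. So Lemma A.4(i) gives $\mathbb E^\pi G_h(s_h)\le2eB(\pi)$. Given $s_h$, a deviation has probability at most $\frac1{2H}$. Lemma A.4(ii) then gives
$$V^\pi-V^\star\le(1+3e)B(\pi).$$

**Coverage.** Let $\alpha=1/(2HA)$ and define $\rho$ as in (7). Condition on the earlier episodes, and let $M$ be the number of agents at $s$ at step $h$, so that $\mathbb EM=m\,q^\pi_h(s)$. Each of these agents independently picks a given active action $a$ with probability at least $\alpha$. The function $x\mapsto1-(1-\alpha)^x$ is concave, so on $[0,m]$ it lies above its chord $x\mapsto\rho x/m$. Hence
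$$W^k_h(s,a)\ge\mathbb E\big[1-(1-\alpha)^M\big]\ge\frac\rho m\,\mathbb EM=\rho\,q^\pi_h(s).$$
(Taking $\alpha=\pi_h(a\mid s)$ here recovers Lemma F.3 of LRM, which they prove by linear programming duality.)

**Summation.** By (7), $1/\rho\le1+2HA/m$. Lemma A.5(i) now gives the theorem. $\square$
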